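# No Mann-type algorithm built from $J^{-1}A$ solves all monotone equations in $L_q[0,1]$, $q\neq 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E=L_q[0,1]$, $1<q<\infty$, $q\ne2$, with normalized duality mapping $J$. Call an iteration for $A:E\to E^*$ *primal* if each iterate is a linear combination of finitely many initial vectors and the earlier vectors $J^{-1}Ax_k$. We construct a bounded, single-valued, maximal monotone mapping whose unique zero no primal iteration can approach, even weakly and with freely chosen coefficients. This holds for all initial vectors in $W^{1,2}(0,1)$, and for every starting point outside a meagre, Haar null set. For $q<2$ and starting point $0$, we also give a strongly monotone example. Conversely, in a uniformly convex and uniformly smooth space, the outputs of a two-loop primal algorithm converge strongly for every bounded single-valued maximal monotone mapping with a zero, provided that the mapping is continuous or the space has a weakly sequentially continuous duality mapping $J_r$. Among uniformly convex and uniformly smooth spaces of dimension at least three, deterministic primal methods admit a uniform rate on smooth 1-Lipschitz convex functions with a minimizer in the unit ball only in Hilbert spaces.

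*2020 Mathematics Subject Classification.* 47H05, 47J25, 46B20, 46E30.

*Key words and phrases.* Maximal monotone mapping, duality mapping, Mann iteration, smooth renorming.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. A mapping $A:E\to E^*$ is *monotone* if
$$\langle x-y,Ax-Ay\rangle\ge0\quad\text{for all }x,y\in E,$$
and *strongly monotone* if the left side is at least $k\|x-y\|^2$ for some $k>0$. It is *maximal monotone* if its graph has no proper monotone extension, and *bounded* if it maps bounded sets to bounded sets. In this paper $A$ is always single-valued and defined on all of $E$. Gradients of convex functions are the basic examples, and for them the equation $Ax=0$ describes the minimizers.

In a Hilbert space, Bruck [3] approximated zeros by the regularized iteration
$$x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nAx_n. \tag{1.1}$$
In a Banach space, formula (1.1) still makes sense for *accretive* mappings $B:E\to E$, that is, mappings with $\langle Bx-By,J(x-y)\rangle\ge0$, where $J$ is the normalized duality mapping. Mann, Ishikawa and related schemes for these mappings have a large theory (see Chidume [5]). For monotone mappings, $x_n$ and $Ax_n$ lie in different spaces, and there are two ways to proceed.

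The *first* is to form linear combinations in $E^*$, as in mirror descent [15] and iterative regularization [1]. For example, Mendy, Sene and Djitte [13] studied
$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big). \tag{1.2}$$
With suitable parameters, they obtained strong convergence for bounded maximal monotone mappings with a zero, in a class of spaces containing $L_q$, $1<q<\infty$.

The *second* is to form linear combinations in $E$, by applying a scheme from the accretive theory to $J^{-1}A$. Camara, Sene and Djitte proposed this as a simpler alternative to (1.2).

**Theorem CSD** (Camara, Sene and Djitte [4]). *Let $E$ be $q$-uniformly smooth and $p$-uniformly convex. Let $A:E\to E^*$ be bounded and maximal monotone with $A^{-1}(0)\neq\emptyset$, and suppose that $J^{-1}A$ is accretive. For suitable sequences $\{\lambda_n\},\{\theta_n\}$ in $(0,1)$, the iterates*
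$$x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n) \tag{1.3}$$
*converge strongly to a zero of $A$.*

**Remark 1.1.** The hypothesis on $J^{-1}A$ places Theorem CSD within the accretive theory. The abstract of [4] states the result in $L_q$ without this hypothesis, and that is the form a theory of monotone mappings would need.

We therefore ask whether (1.3), or any other scheme of the second kind, works under monotonicity alone.

**Definition 1.2.** Let $U\subset E$ be a finite-dimensional subspace. A sequence $\{x_n\}$ is *primal for $A$ over $U$* if
$$x_n\in U+\operatorname{span}\{J^{-1}Ax_k:k<n\}\quad\text{for all }n\ge1 .$$

The space $U$ holds the starting points and anchors. The coefficients are unrestricted and may even depend on the zero being sought. Once auxiliary points are listed among the $x_n$, the definition covers (1.3) and the Mann, Ishikawa, Halpern, inertial, extragradient and Anderson schemes applied to $J^{-1}A$. It also covers steepest descent with any line search. It does not cover (1.2) or resolvent methods.

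We prove the following.

* In $L_q[0,1]$, $q\ne2$, one bounded maximal monotone mapping defeats all primal sequences, from every starting point in $W^{1,2}(0,1)$ and from every starting point outside a meagre, Haar null set (Theorem 3.3). The mapping is a translate of the duality mapping of an equivalent smooth norm. In particular, Theorem CSD becomes false without accretivity, for every choice of parameters.
* From the starting point $0$, primal sequences can fail even for an equation $Jx+\nabla F(x)=0$ with $F$ convex. This equation is strongly monotone when $q<2$ (Theorem 3.4).
* In a uniformly convex and uniformly smooth space, a two-loop primal algorithm finds a zero of a bounded maximal monotone $A$ whenever one exists, provided that $A$ is continuous or some duality mapping $J_r$ is weakly sequentially continuous (Theorem 3.5). No accretivity is needed.
* If such a space has dimension at least three and is not a Hilbert space, no deterministic primal method has a uniform rate on smooth 1-Lipschitz convex functions with a minimizer in the unit ball (Theorem 3.6).

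For $\sigma$-finite $\mu$, it follows that primal sequences from $0$ can approach a zero of every bounded maximal monotone mapping on $L_q(\mu)$ that has one exactly when $q=2$ or $\mu$ is purely atomic. The negative result also holds in $W_0^{1,q}$, $q\ne2$, with the gradient norm (Section 4).

The closest earlier results known to us are finite-dimensional. The step (1.3) is a regularized conditional gradient step, and Hough [8] proved convergence of the conditional gradient method for $C^1$ monotone mappings on compact convex sets. On the negative side, Karimireddy et al. [11] gave a nonsmooth convex function on which sign descent fails because it conserves a linear functional. Other nonsmooth examples are due to Nesterov [16] and to Richtárik and Qian [19].

We borrow the idea of a conserved functional from [11]. Those examples, however, have set-valued subdifferentials, and Theorem 3.5 shows that a single-valued example against all primal sequences must be infinite-dimensional. Ours rests on the failure of weak continuity of $J$ in $L_q[0,1]$, which goes back to Opial [17]. In a related spirit, Livshits [12] constructed a smooth space and a dictionary for which a greedy algorithm diverges.

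## 2. Preliminaries

Let $E$ be uniformly convex and uniformly smooth. The normalized duality mapping $J$ is the gradient of $\frac12\|\cdot\|^2$. It is a homogeneous, strictly monotone homeomorphism of $E$ onto $E^*$. For $r>1$ we write $J_rx=\|x\|^{r-2}Jx$. Put
$$D(x,y)=\tfrac12\|x\|^2-\langle x,Jy\rangle+\tfrac12\|y\|^2\ \ge\ \tfrac12(\|x\|-\|y\|)^2 .$$
Direct expansion gives $D(x,y)+D(y,x)=\langle x-y,Jx-Jy\rangle$ and
$$D(u,x)-D(u,y)-D(y,x)=\langle u-y,Jy-Jx\rangle. \tag{2.1}$$

For $E=L_q$ we always write $p=q/(q-1)$ and $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$. Then $E^*=L_p$ and
$$J^{-1}g=\|g\|_p^{2-p}\varphi(g)\qquad(g\neq0). \tag{2.2}$$
If $1<q\le2$, then $J$ is strongly monotone on $L_q$ (see [5]).

We shall use the following known results.

**Lemma 2.1** (see [18]). *Let $f:E\to\mathbb R$ be convex and bounded on bounded sets. Then $f$ is Lipschitz on bounded sets and has a subgradient at every point. It is Gâteaux differentiable at a point if and only if the subgradient there is unique. If this holds everywhere, then $\nabla f$ is bounded and maximal monotone.*

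**Lemma 2.2** (see [1, 20]). *Let $E$ be uniformly convex and uniformly smooth, and let $A:E\to E^*$.*

(a) *If $A$ is maximal monotone, then it is demicontinuous: $x_n\to x$ implies $Ax_n\rightharpoonup Ax$.*

(b) *If $A$ is monotone and demicontinuous, then for each $\theta>0$ the equation $Ay+\theta Jy=0$ has a unique solution $y_\theta$.*

(c) *If $A$ is maximal monotone and has a zero, then $y_\theta$ converges strongly, as $\theta\to0$, to the zero of least norm.*

**Lemma 2.3** (Kamimura and Takahashi [10]). *Let $E$ be uniformly convex and smooth. If $D(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

**Lemma 2.4.** *Let $\rho_{n+1}\le(1-\alpha_n)\rho_n+\alpha_n\sigma_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Then $\limsup\rho_n\le\limsup\sigma_n$.*

Indeed, for $s>\limsup\sigma_n$ we eventually have $(\rho_{n+1}-s)_+\le(1-\alpha_n)(\rho_n-s)_+$.

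**Theorem 2.5** (Kakutani [9]). *Let $X$ be a real Banach space of dimension at least three. If every two-dimensional subspace is the range of a linear projection of norm one, then $X$ is a Hilbert space.*

A Borel subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. We call a set *negligible* if it lies in a Borel set that is both meagre and Haar null. Countable unions of negligible sets are negligible (Christensen [6]), and so are proper closed subspaces.

## 3. Main results

Up to and including Theorem 3.4, $E=L_q[0,1]$ with $1<q<\infty$ and $q\ne2$. We use the following notation.

* $L_0$ is the space of measurable functions on $[0,1]$, with convergence in measure.
* $E_c$ is the subspace of $E$ consisting of functions that take countably many values.
* $H=W^{1,2}(0,1)$. This Hilbert space contains the constants and is dense in $E$, and its closed balls are compact in $E$.

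For a linear subspace $W\subset L_0$, put
$$\Sigma(W)=\{x\in E:\ x\text{ agrees with some }w\in W\text{ on a set of positive measure}\}.$$
This set contains $0$ and is invariant under multiplication by scalars. If $W$ contains the constants, then
$$\Sigma(W)+E_c=\Sigma(W), \tag{3.1}$$
because every set of positive measure has a subset of positive measure on which a given member of $E_c$ is constant.

**Lemma 3.1.** *If the linear subspace $W$ is $\sigma$-compact in $L_0$, then $\Sigma(W)$ is negligible.*

*Proof.* For compact $K\subset W$ and $\delta>0$, let $\Sigma_{K,\delta}$ consist of the $x\in E$ that agree with some $w\in K$ on a set of measure at least $\delta$. Then $\Sigma(W)$ is a countable union of such sets.

Each $\Sigma_{K,\delta}$ is closed. Indeed, let $x_n\to x$, where $x_n=w_n$ on a set $S_n$ of measure at least $\delta$ and $w_n\in K$. After passing to a subsequence, $x_n\to x$ and $w_n\to w\in K$ almost everywhere. Hence $x=w$ almost everywhere on $\limsup S_n$, which has measure at least $\delta$.

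Each $\Sigma_{K,\delta}$ has empty interior. Otherwise, put $s_n(t)=nt-\lfloor nt\rfloor$. There are $x\in E$, $\varepsilon>0$ and $w_n\in K$ such that $x+\varepsilon s_n=w_n$ on a set of measure at least $\delta$, for every $n$. Along a subsequence, $w_n\to w$ in measure. Take $0<\eta<\delta\varepsilon/8$ and a step function $\sigma$ with $|w-x-\sigma|\le\eta$ outside a set of measure $\delta/4$. For large $n$ in the subsequence, the set $\{|\varepsilon s_n-\sigma|\le2\eta\}$ has measure at least $\delta/2$. But $s_n$ is uniformly distributed on each of its periods, so the upper limit of these measures is at most $4\eta/\varepsilon<\delta/2$. This is a contradiction.

Thus $\Sigma(W)$ is a meagre $F_\sigma$ set, and we may choose $v\in E\setminus\Sigma(W)$. Fix $x\in E$. For each real $s$ with $x+sv\in\Sigma(W)$, choose a set $S_s$ of positive measure on which $x+sv$ agrees with a member of $W$. If $s\ne s'$, then $S_s\cap S_{s'}$ is null, since otherwise subtraction would give $v\in\Sigma(W)$. So there are only countably many such $s$. The uniform measure on the segment $[0,v]$ therefore vanishes on all translates of $\Sigma(W)$. $\square$

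The next theorem is the central construction. It gives a smooth norm whose steepest descent directions, at all points outside a negligible set, lie in a prescribed subspace.

**Theorem 3.2.** *Let $\Lambda$ be a closed subspace of $L_p[0,1]$ whose closed unit ball is compact in $L_0$, and let*
$$V=\{v\in E:\langle v,\ell\rangle=0\text{ for all }\ell\in\Lambda\}.$$
*There is an equivalent Gâteaux smooth norm $\|\cdot\|_0$ on $E$ whose normalized duality mapping $J_0$ satisfies*
$$J^{-1}J_0x\in V\cap E_c\quad\text{for every }x\in E\setminus\Sigma(H+\Lambda). \tag{3.2}$$
*The set $\Sigma(H+\Lambda)$ is negligible.*

In particular, $V$ can be any closed subspace of finite codimension.

*Proof.* The last assertion follows from Lemma 3.1. We construct the norm in four steps.

**Step 1: An integrand.** Let $T=\{0\}\cup\{\pm2^k:k\in\mathbb Z\}$ and
$$h(a,b)=\max_{d\in T}\{ad+b\varphi(d)-|d|^p\},\qquad(a,b)\in\mathbb R^2 .$$
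Locally in $(a,b)$, the maximum may be taken over a fixed compact subset of $T$. So $h$ is finite, convex and even, and $h(0,0)=0$. Where the maximizer $d$ is unique, $h$ is differentiable with gradient $(d,\varphi(d))$.

We claim that there are $c,C>0$ such that
$$c(|a|^q+|b|^p)\le h(a,b)\le C(|a|^q+|b|^p). \tag{3.3}$$
Since $q\neq2$, the exponents $1$ and $p-1$ are distinct, and both are smaller than $p$. Hence, for $(a,b)\ne(0,0)$, one of the odd terms $ad$ and $b\varphi(d)$ dominates the other two terms as $d\to0$. Choosing the sign of $d$ gives $h(a,b)>0$.

Replacing $d$ by $2d$ gives $h(2^{p-1}a,2b)=2^ph(a,b)$. The function $|a|^q+|b|^p$ obeys the same scaling law. The quotient of these two functions therefore takes all its values on the compact set $\{1\le|a|^q+|b|^p\le2^p\}$, where it is continuous and positive. This proves (3.3).

**Step 2: A smooth convex function.** Define
$$\Phi(x)=\min_{u\in H,\ \ell\in\Lambda}\Big\{\int_0^1h(x-u,\ell)\,dt+\tfrac12\|u\|_H^2\Big\}.$$
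Smoothing by a dense Hilbert subspace is a classical renorming device (see [7]). The additional variable $\ell$ will produce (3.2).

By (3.3), the expression in braces is convex, continuous and coercive on the reflexive space $H\times\Lambda$, so the minimum is attained. The function $\Phi$ is convex and even, and $0\le\Phi(x)\le C\|x\|^q$. Its sublevel sets are bounded, because a bound on $\Phi(x)$ bounds both $\|u\|_H$ and $\|x-u\|$.

Fix $x$ and a minimizing pair $(u,\ell)$, and put $y=x-u$. Let $g$ be any subgradient of $\Phi$ at $x$. For all $(e,w,m)\in E\times H\times\Lambda$,
$$\int_0^1h(y+e,\ell+m)\,dt+\tfrac12\|u+w\|_H^2\ \ge\ \Phi(x+e+w)\ \ge\ \Phi(x)+\langle e+w,g\rangle, \tag{3.4}$$
with equality at $(0,0,0)$. Taking $e=0$ and $m=0$ gives $\langle w,g\rangle=(u,w)_H$ for all $w\in H$. Since $H$ is dense in $E$, this determines $g$. By Lemma 2.1, $\Phi$ is Gâteaux differentiable everywhere.

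**Step 3: The gradient outside $\Sigma(H+\Lambda)$.** Suppose that $x\notin\Sigma(H+\Lambda)$. We claim that for almost every $t$ the maximum defining $h(y(t),\ell(t))$ is attained at a single point $d(t)$.

If not, since $T$ is countable, there are $d\ne d'$ in $T$ such that
$$(d-d')y+(\varphi(d)-\varphi(d'))\ell=|d|^p-|d'|^p$$
on a set of positive measure. On that set $x=u+\alpha\ell+\beta$ for some constants $\alpha,\beta$. This contradicts the choice of $x$.

Now put $w=0$ in (3.4), replace $(e,m)$ by $\tau(e,m)$, and differentiate at $\tau=0$. Differentiation under the integral is legitimate: by convexity, the difference quotients for $0<|\tau|\le1$ lie between the integrable quotients for $\tau=-1$ and $\tau=1$. We obtain
$$\int_0^1\big(e(t)d(t)+m(t)\varphi(d(t))\big)\,dt=\langle e,g\rangle\qquad(e\in E,\ m\in\Lambda).$$
Taking $m=0$ gives $g(t)=d(t)\in T$ almost everywhere. Taking $e=0$ then gives $\varphi(g)\in V$. By (2.2),
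$$J^{-1}\nabla\Phi(x)\in V\cap E_c. \tag{3.5}$$

**Step 4: The norm.** The set $\{\Phi\le1\}$ is a bounded, closed, convex, symmetric neighbourhood of $0$. It is therefore the unit ball of an equivalent norm $\|\cdot\|_0$. Since $\Phi(0)<1$, the Lagrange multiplier rule shows that every supporting functional at a boundary point $x$ is a nonnegative multiple of $\nabla\Phi(x)$. Hence the norm is smooth, and for $x\ne0$ the functional $J_0x$ is a positive multiple of $\nabla\Phi(x/\|x\|_0)$. Since $\Sigma(H+\Lambda)$ is invariant under scaling, (3.2) follows from (3.5). $\square$

**Theorem 3.3.** *Let $E=L_q[0,1]$, $1<q<\infty$, $q\ne2$, and let $0<\varepsilon<1$. Put $I_k=(2^{-k},2^{1-k}]$ and*
$$V=\Big\{v\in E:\int_{I_k}v\,dt=0\text{ for all }k\ge1\Big\}.$$
*There are $z\in E$ with $\|z\|=1$ and $\operatorname{dist}(z,V)>1-\varepsilon$, and a bounded maximal monotone gradient mapping $A:E\to E^*$, such that for some $c,C>0$,*
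$$\langle x-z,Ax\rangle\ge c\|x-z\|^2,\qquad\|Ax\|\le C\|x-z\|\qquad(x\in E). \tag{3.6}$$
*Thus $z$ is the unique zero of $A$. Moreover, there is a family $\mathcal U$ of finite-dimensional subspaces of $E$ with the following properties.*

(i) *If $U\in\mathcal U$, then every primal sequence for $A$ over $U$ lies in the closed subspace $U+V$, and $z\notin U+V$. In particular, $z$ is not a weak cluster point of the sequence.*

(ii) *Every finite-dimensional subspace of $W^{1,2}(0,1)$, including $\{0\}$, belongs to $\mathcal U$.*

(iii) *If $U\in\mathcal U$, then $U+\mathbb Ru\in\mathcal U$ for all $u\in E$ outside a negligible set.*

*Proof.* Let $\Lambda$ be the space of functions in $L_p$ that are constant on each $I_k$. By a diagonal argument and Fatou's lemma, its closed unit ball is compact in $L_0$. Apply Theorem 3.2, and write $W=H+\Lambda$.

The space $E/V$ is infinite-dimensional and the image of $H$ in it is $\sigma$-compact. Hence $H+V$ is meagre in $E$. By Riesz's lemma, the open set $\{z:\operatorname{dist}(z,V)>(1-\varepsilon)\|z\|\}$ is nonempty. By Baire's theorem it contains a point
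$$z\notin\Sigma(W)\cup(H+V),$$
and we may rescale so that $\|z\|=1$. Define
$$Ax=J_0(x-z).$$
This is the gradient of $\frac12\|x-z\|_0^2$. It is bounded and maximal monotone by Lemma 2.1, and (3.6) follows from the equivalence of the norms.

Let $\mathcal U$ consist of the finite-dimensional subspaces $U$ with
$$z\notin\Sigma(W+U)\cup(U+V).$$
Property (ii) holds by the choice of $z$.

To prove (i), let $x=u+v$ with $u\in U$ and $v\in V\cap E_c$. We have $u-z\notin\Sigma(W)$, so $x-z\notin\Sigma(W)$ by (3.1). Then (3.2) gives $J^{-1}Ax\in V\cap E_c$. By induction, every primal sequence over $U$ stays in the linear space $U+(V\cap E_c)$.

To prove (iii), take $u$ outside
$$\Sigma(W+U+\mathbb Rz)\cup(V+U+\mathbb Rz).$$
The first set is negligible by Lemma 3.1, and the second is a proper closed subspace. Suppose that $z=w+su$ on a set of positive measure, with $w\in W+U$. Then $s\ne0$ because $U\in\mathcal U$, and solving for $u$ contradicts its choice. In the same way, $z\notin V+U+\mathbb Ru$. $\square$

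For this mapping, a primal sequence over $\{0\}$ starts at distance $1$ from the zero and always remains at distance greater than $1-\varepsilon$.

Inequality (3.6) expresses strong monotonicity at the zero only. The next theorem shows that, from the starting point $0$, strong monotonicity on the whole space does not help either.

**Theorem 3.4.** *Let $E=L_q[0,1]$, $1<q<\infty$, $q\neq2$. There is a Gâteaux differentiable convex function $F:E\to\mathbb R$, bounded on bounded sets, with the following property. The unique zero $x^*$ of the bounded maximal monotone mapping $A=J+\nabla F$ satisfies $\int_0^1x^*dt\ne0$, whereas every primal sequence for $A$ over $\{0\}$ satisfies $\int_0^1x_n\,dt=0$ for all $n$. If $q<2$, then $A$ is strongly monotone.*

*Proof.* In this proof $m(x)=\int_0^1x\,dt$ and $V=\ker m$. We identify real numbers with constant functions.

**Step 1: A gradient that is usually two-valued.** Let $\beta(s)=\max\{2s,-s\}$ and
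$$\chi(x)=\min_{u\in H}\Big\{\int_0^1\beta(x-u)\,dt+\tfrac12\|u\|_H^2\Big\}.$$
Inequality (3.4) holds for $\chi$, with $\beta$ in place of $h$ and without the variables in $\Lambda$. As before, $\chi$ is Gâteaux differentiable. Its gradient $G$ is demicontinuous, and $G0=0$ because $0$ minimizes $\chi$.

Sublinearity of $\beta$ gives $\langle e,Gx\rangle\le\int_0^1\beta(e)\,dt$ for all $e\in E$. Hence $-1\le Gx\le2$ almost everywhere. If $x\notin\Sigma(H)$ and $u$ is the minimizer, then $x-u\ne0$ almost everywhere, and differentiation gives
$$Gx=\beta'(x-u)\in\{-1,2\}\quad\text{almost everywhere}. \tag{3.7}$$

**Step 2: Prescribing the gradient on $V$.** Fix $z\notin\Sigma(H)$, to be chosen small in Step 4. For $y\in V$, put $\pi_y=(1+G(y-z))/3$, a function with values in $[0,1]$, and
$$M(y,s)=\int_0^1\big[\pi_y\,\varphi(2+2Jy+s)+(1-\pi_y)\,\varphi(-1+2Jy+s)\big]dt .$$
Let $X$ be the random variable obtained by choosing $t$ uniformly in $[0,1]$ and adding to $2(Jy)(t)$ the value $2$ with probability $\pi_y(t)$, and $-1$ otherwise. Then $M(y,\cdot)$ is the derivative of the strictly convex coercive function $s\mapsto\frac1p\|X+s\|_p^p$. It is therefore strictly increasing and has a unique root $\nu(y)$. Since $\|X+\nu(y)\|_p\le\|X\|_p$,
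$$|\nu(y)|\le2\|X\|_p\le4+4\|y\|.$$

For fixed $s$, the function $M(\cdot,s)$ is continuous. Indeed, $\pi_y$ is bounded and depends weakly continuously on $y$ in $L_p$, while the two values of $\varphi$ depend continuously on $y$ in $L_q$. Considering the signs of $M(\cdot,\nu(y)\pm\eta)$ for small $\eta>0$, we see that $\nu$ is continuous.

For $y\in V$, set
$$f(y)=\chi(y-z)+\tfrac12\|y\|^2,\qquad a(y)=G(y-z)+Jy+\nu(y).$$
Then $a:V\to E^*$ is demicontinuous and $\|a(y)\|\le6+5\|y\|$. Since constants annihilate $V$,
$$f(x)-f(y)-\langle x-y,a(y)\rangle\ge D(x,y)\qquad(x,y\in V). \tag{3.8}$$

**Step 3: Extension to $E$.** We start from the supremum of the prescribed tangent planes, as is usual in convex extension problems (see [2]):
$$F_0(x)=\sup_{y\in V}\{f(y)+\langle x-y,a(y)\rangle\}.$$
By (3.8), for $x\in V$ and $e\in E$,
$$\langle e,a(x)\rangle\le F_0(x+e)-f(x)\le\sup_{y\in V}\{\langle e,a(y)\rangle-D(x,y)\}. \tag{3.9}$$
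Taking $e=0$ shows that $F_0=f$ on $V$. Taking $x=0$ shows that the convex function $F_0$ is bounded on bounded sets.

Replace $e$ by $\tau e$ in (3.9) and let $\tau\downarrow0$. In the supremum we need only consider those $y$ with
$$D(x,y)\le\tau\langle e,a(y)-a(x)\rangle,$$
since the others give less than $y=x$ does. These $y$ remain bounded, because $D(x,\cdot)$ grows quadratically and $a$ at most linearly. Hence $D(x,y)=O(\tau)$, and by Lemma 2.3 they tend to $x$ uniformly. Demicontinuity of $a$ now shows that $F_0$ is Gâteaux differentiable at each $x\in V$, with gradient $a(x)$.

To obtain differentiability outside $V$, let $\{e_j\}$ be dense in the unit sphere of $E$, and let $\xi_j$ be independent random variables, uniform on $[-1,1]$. Put
$$Z=\sum_{j\ge1}2^{-j}\xi_je_j,\qquad F(x)=\mathbb E\,F_0\big(x+m(x)Z\big).$$
The function $F$ is convex and bounded on bounded sets.

For each $x$, the function $F_0$ is almost surely Gâteaux differentiable at $x+m(x)Z$. We have just proved this when $m(x)=0$. Suppose that $m(x)\ne0$. A convex function of one variable is differentiable outside a countable set, so by Fubini's theorem $F_0$ almost surely has a two-sided derivative at $x+m(x)Z$ in every direction $e_j$. Its subgradient there is then unique.

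By dominated convergence, $F$ is Gâteaux differentiable everywhere, with
$$\langle e,\nabla F(x)\rangle=\mathbb E\,\big\langle e+m(e)Z,\ \nabla F_0(x+m(x)Z)\big\rangle .$$
Since $\mathbb EZ=0$, we have $\nabla F=a$ on $V$. The mapping $A=J+\nabla F$ is bounded and maximal monotone and has a unique zero, by Lemmas 2.1 and 2.2. It is strongly monotone if $q<2$, because $J$ is. On $V$ it is given by
$$Ay=G(y-z)+2Jy+\nu(y). \tag{3.10}$$

**Step 4: The iterates and the zero.** Let $y\in V\cap E_c$. By (3.1) and (3.7), $\pi_y$ takes only the values $0$ and $1$. So $Ay$ takes countably many values, and
$$\int_0^1\varphi(Ay)\,dt=M(y,\nu(y))=0 .$$
Thus $J^{-1}A$ maps $V\cap E_c$ into itself, and every primal sequence over $\{0\}$ stays in $V$.

It remains to choose $z$ so that the zero lies outside $V$. Suppose that this is impossible. By Lemma 3.1 there are $z_j\notin\Sigma(H)$ with $z_j\to0$, and the corresponding mappings have zeros $y_j\in V$. Write $g_j=G(y_j-z_j)$, and let $\nu_j$ be the corresponding roots. By (3.10),
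$$g_j+2Jy_j+\nu_j=0 .$$
Pair this equation with $y_j$ and use $\langle y_j-z_j,g_j\rangle\ge0$. We get
$$2\|y_j\|^2=-\langle y_j,g_j\rangle\le-\langle z_j,g_j\rangle\le2\|z_j\|.$$
Hence $y_j\to0$, $g_j\rightharpoonup G0=0$, and $\nu_j=-\int_0^1(g_j+2Jy_j)\,dt\to0$. Passing to the limit in the equations defining $\nu_j$ gives
$$0=\tfrac13\varphi(2)+\tfrac23\varphi(-1)=\tfrac13(2^{p-1}-2).$$
This is false because $p\ne2$. $\square$

We turn to the positive result. Fix $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Given $\theta\in(0,1]$, put $R=\|A0\|/\theta$ and $x_1=0$, and define
$$\begin{aligned}
K_n&=\{x\in\operatorname{span}(J^{-1}Ax_1,\dots,J^{-1}Ax_n):\|x\|\le R\},\\
x_{n+1}&=\operatorname*{argmin}_{x\in K_n}\Big\{\tfrac12\|x\|^2-\big\langle x,(1-\lambda_n\theta)Jx_n-\lambda_nAx_n\big\rangle\Big\}.
\end{aligned} \tag{3.11}$$
This is a mirror descent step [15] confined to the primal span. It uses one value of $A$ and solves a finite-dimensional convex problem for the coefficients. In a Hilbert space it is (1.3) followed by projection onto a ball.

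For a probability vector $\omega=(\omega_1,\dots,\omega_n)$, put $\bar x_\omega=\sum_k\omega_kx_k$ and
$$\Gamma_n(\omega)=\sum_{k=1}^n\omega_k\langle x_k,Ax_k\rangle+\frac1{2\theta}\Big\|\sum_{k=1}^n\omega_kAx_k\Big\|^2+\frac\theta2\|\bar x_\omega\|^2 .$$
This quantity serves as an accuracy certificate, in the spirit of [14].

**Theorem 3.5.** *Let $E$ be uniformly convex and uniformly smooth. Let $A:E\to E^*$ be bounded and maximal monotone with $A^{-1}(0)\ne\emptyset$. Assume that either*

(a) *$A$ is norm-to-norm continuous, or*

(b) *$J_r$ is weakly sequentially continuous for some $r>1$.*

*For each $j\ge1$, run (3.11) with $\theta=1/j$ until $\min_\omega\Gamma_n(\omega)\le j^{-2}$, and let $z_j=\bar x_\omega$ for a minimizing $\omega$. Then every run terminates, and $\{z_j\}$ converges strongly to the zero of $A$ of least norm. All the points produced, listed in order, form a primal sequence over $\{0\}$.*

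*Proof.* The last assertion follows from (3.11). Fix $\theta$ and consider the run without stopping. Let $V$ be the closed span of all the vectors $J^{-1}Ax_n$. By Lemma 2.2(a), and Lemma 2.2(b) applied in $V$, there is $y\in V$ with
$$\langle v,Ay+\theta Jy\rangle=0\quad\text{for all }v\in V. \tag{3.12}$$
Taking $v=y$ and using monotonicity gives $\theta\|y\|^2\le\|y\|\|A0\|$. So $\|y\|\le R$, and $y$ lies in the closure of $\bigcup_nK_n$.

**Step 1: $x_n\to y$.** Put $g_n=Ax_n+\theta Jx_n$ and $M=\sup_n\|g_n\|<\infty$. The optimality condition in (3.11) and identity (2.1) give
$$D(u,x_{n+1})+D(x_{n+1},x_n)\le D(u,x_n)+\lambda_n\langle u-x_{n+1},g_n\rangle\qquad(u\in K_n). \tag{3.13}$$
With $u=x_n$ we get $D(x_{n+1},x_n)\le2RM\lambda_n$. Hence $\|x_{n+1}-x_n\|\to0$ by Lemma 2.3. By (3.12) and monotonicity,
$$\langle x_n-y,g_n\rangle\ge\theta\langle x_n-y,Jx_n-Jy\rangle\ge\theta D(y,x_n).$$

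Given $\varepsilon>0$, choose $u\in\bigcup_nK_n$ with $\|u-y\|\le\varepsilon$. Then $|D(u,x_n)-D(y,x_n)|\le2R\varepsilon$. For all large $n$, (3.13) yields
$$D(u,x_{n+1})\le(1-\lambda_n\theta)D(u,x_n)+\lambda_n\big[(M+2R\theta)\varepsilon+M\|x_{n+1}-x_n\|\big].$$
By Lemma 2.4, $\limsup D(y,x_n)\le(M/\theta+4R)\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to y$.

**Step 2: $y=y_\theta$.** We first show that $b=J^{-1}Ay$ belongs to $V$. Under (a), $b$ is the limit of the vectors $J^{-1}Ax_n\in V$. Under (b), the vectors $J_r^{-1}Ax_n$ lie in $V$ and are bounded, so a subsequence converges weakly to some $b'\in V$. Since $Ax_n\rightharpoonup Ay$, we get $J_rb'=Ay$, and $b$ is a multiple of $b'$.

Now take $v=b+\theta y$ in (3.12):
$$\langle b-(-\theta y),\,Jb-J(-\theta y)\rangle=0 .$$
Strict monotonicity of $J$ gives $b=-\theta y$, that is, $Ay+\theta Jy=0$.

**Step 3: The stopping rule.** Write $\bar a=\sum_k\omega_kAx_k$. By monotonicity and Step 2,
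$$\sum_k\omega_k\langle x_k,Ax_k\rangle\ge\langle y,\bar a\rangle-\theta\langle\bar x_\omega-y,Jy\rangle .$$
Also $\langle y,\bar a\rangle+\frac1{2\theta}\|\bar a\|^2\ge-\frac\theta2\|y\|^2$. Therefore
$$\Gamma_n(\omega)\ge\theta D(\bar x_\omega,y_\theta). \tag{3.14}$$

On the other hand, $x_k\to y$, $Ax_k\rightharpoonup-\theta Jy$ and $\langle x_k,Ax_k\rangle\to-\theta\|y\|^2$. By Mazur's theorem there are probability vectors, supported on later and later indices, for which $\bar a\to-\theta Jy$ in norm. Along them, $\Gamma_n(\omega)$ tends to
$$-\theta\|y\|^2+\tfrac\theta2\|y\|^2+\tfrac\theta2\|y\|^2=0 .$$
So every run terminates. By (3.14), $D(z_j,y_{1/j})\le1/j$, and the conclusion follows from Lemmas 2.2(c) and 2.3. $\square$

Thus the mappings in Theorems 3.3 and 3.4, which are demicontinuous, could not have been chosen continuous.

Theorem 3.5 gives no rate of convergence, and the next result shows that outside Hilbert spaces no uniform rate is available. By a *deterministic primal method* we mean a rule that assigns to each finite string $(g_1,\dots,g_{n-1})$ in $E^*$ a point of $\operatorname{span}\{J^{-1}g_k:k<n\}$. Applied to $A$, it produces $x_n$ from the string $g_k=Ax_k$, starting with $x_1=0$. The proof carries the mechanism of [11] over to general norms.

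**Theorem 3.6.** *Let $E$ be uniformly convex and uniformly smooth, of dimension at least three, and not a Hilbert space. There is $c>0$ with the following property. For every deterministic primal method and every $N$, there is a convex, 1-Lipschitz, $C^\infty$ function $f$ with a minimizer in the unit ball such that the method, applied to $\nabla f$, satisfies*
$$f(x_n)-\min f\ge c\qquad(1\le n\le N).$$

*Proof.* By Theorem 2.5, some two-dimensional subspace $V$ is not the range of a projection of norm one. The map $v\mapsto(Jv)|_V$ is the duality mapping of $V$, so it is a bijection onto $V^*$. Define $\Psi:V^*\to E^*$ by $\Psi((Jv)|_V)=Jv$. This map is homogeneous, and it extends each functional without changing its norm.

If $\Psi$ were additive, its adjoint would be a projection of norm one from $E$ onto $V$. So it is not additive. Hence there are $v_1,v_2,v_3$ in the unit ball of $V$ such that
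$$\ell=Jv_1+Jv_2+Jv_3\ne0,\qquad\ell|_V=0 .$$
Put $\mathcal G=\{\pm Jv_1,\pm Jv_2,\pm Jv_3\}$ and $f_0(x)=\max_{g\in\mathcal G}\langle x,g\rangle$. Then $f_0(x)\ge\frac13|\langle x,\ell\rangle|$.

Let $Q$ be the set of points that the method assigns to strings in $\mathcal G$ of length less than $N$. It is a finite subset of $V$. By avoiding finitely many hyperplanes, choose $z$ with $\|z\|<1$ and $\langle z,\ell\rangle>\frac12\|\ell\|$ such that, for each $x\in Q$, exactly one $g\in\mathcal G$ attains the maximum in $f_0(x-z)$.

The function $f_0$ factors through a finite-dimensional quotient of $E$. Convolve it there with a smooth, even probability density of small support. The resulting function $f_1$ on $E$ is convex, even, 1-Lipschitz and $C^\infty$. If the support is small enough, then $f_1(0)\le\|\ell\|/12$, and $f_1=f_0$ near every point of $Q-z$, since $f_0$ is linear near these points.

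Let $f=f_1(\cdot-z)$, which is minimized at $z$. By induction, $x_n\in Q$ and $\nabla f(x_n)\in\mathcal G$ for $n\le N$. Consequently
$$f(x_n)\ge\tfrac13|\langle x_n-z,\ell\rangle|\ge\|\ell\|/6 .$$
The theorem holds with $c=\|\ell\|/12$. $\square$

## 4. Applications to classical Banach spaces

### 4.1. Lebesgue and Sobolev spaces

**Corollary 4.1.** *Let $1<q<\infty$, $q\ne2$, and let $X$ be one of the following spaces:*

(a) *$L_q(\mu)$, where $\mu$ is $\sigma$-finite and not purely atomic;*

(b) *$W_0^{1,q}(\Omega)$ with the norm $(\int_\Omega|\nabla u|^q)^{1/q}$, where $\Omega\subset\mathbb R^d$ is nonempty, open and bounded.*

*Then there is a bounded maximal monotone mapping $\hat A:X\to X^*$ with a zero such that all primal sequences for $\hat A$ over $\{0\}$ stay at distance at least $1/2$ from $\hat A^{-1}(0)$.*

*Proof.* We first find linear contractions $\iota:L_q[0,1]\to X$ and $P:X\to L_q[0,1]$ with $P\iota=I$.

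In case (a), take an atomless set of finite positive measure and a uniformly distributed function on it. Composition with this function, suitably normalized, gives $\iota$. Restriction followed by conditional expectation gives $P$.

In case (b), we may assume that $\Omega$ contains the ball $\{|x|<\rho\}$. Let $\kappa$ be the image of Lebesgue measure on this ball under $x\mapsto|x|$, and identify $L_q(\kappa)$ isometrically with $L_q[0,1]$. For $f\in C_c(0,\rho)$ put
$$(\iota f)(x)=-\int_{\min(|x|,\rho)}^\rho f(s)\,ds .$$
This is an isometry, and it extends by density. Let $(Pu)(r)$ be the mean of the radial derivative of $u$ over the sphere $|x|=r$. Then $P\iota=I$, and $\|P\|\le1$ by Jensen's inequality.

In both cases $\iota$ is an isometry, $\langle\iota y,P^*Jy\rangle=\|y\|^2$ and $\|P^*Jy\|\le\|y\|$. So the duality mapping $J_X$ of $X$ satisfies $J_X\iota=P^*J$.

Take $A$ and $z$ from Theorem 3.3 with $\varepsilon=1/2$, and put $\hat A=P^*AP$. This is the gradient of $\frac12\|Px-z\|_0^2$, and its zero set is $P^{-1}(z)$. Moreover $J_X^{-1}\hat A=\iota J^{-1}AP$. Hence $P$ maps primal sequences for $\hat A$ over $\{0\}$ to primal sequences for $A$ over $\{0\}$, and
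$$\operatorname{dist}(x_n,\hat A^{-1}(0))\ge\|Px_n-z\|\ge1/2 .\qquad\square$$

**Corollary 4.2.** *Let $E=L_q(\mu)$, where $1<q<\infty$, $\mu$ is $\sigma$-finite and $\dim E\ge3$.*

(i) *The following holds if and only if $q=2$ or $\mu$ is purely atomic: for every bounded maximal monotone $A:E\to E^*$ with a zero, some primal sequence over $\{0\}$ has a subsequence converging strongly to a zero.*

(ii) *The following holds if and only if $q=2$: some deterministic primal method satisfies $\min_{n\le N}f(x_n)-\min f\to0$ uniformly over all convex, 1-Lipschitz, $C^\infty$ functions $f$ with a minimizer in the unit ball.*

*Proof.* If $q=2$, then $J$ is the identity. If $\mu$ is purely atomic, then a bounded sequence in $L_q(\mu)$ or $L_p(\mu)$ converges weakly exactly when it converges on each atom. So $J_qx=|x|^{q-1}\operatorname{sgn}x$ is weakly sequentially continuous. In both cases Theorem 3.5 applies, and Corollary 4.1 covers all other cases. This proves (i).

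If $q\ne2$, then $E$ is not a Hilbert space and Theorem 3.6 applies. If $q=2$, take $x_{n+1}=x_n-n^{-1/2}\nabla f(x_n)$. For a minimizer $x^*$ in the unit ball,
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-2n^{-1/2}\big(f(x_n)-\min f\big)+1/n .$$
Summing gives $\min_{n\le N}f(x_n)-\min f\le(2+\log N)/(2\sqrt N)$. This proves (ii). $\square$

### 4.2. An illustration for algorithm (1.3)

The simulations in [4] use $E=L_{3/2}[0,1]$, the parameters $\lambda_n=(n+1)^{-5/6}$ and $\theta_n=(n+1)^{-1/12}$, and the starting points $t^2$ and $e^{-t}\cos t$. Both starting points lie in $W^{1,2}(0,1)$.

Run (1.3) with these data on the mapping of Theorem 3.3. The proof of that theorem shows that $J^{-1}Ax_n\in V$ for all $n$. So, for every $k$,
$$\int_{I_k}x_{n+1}\,dt=\prod_{j=1}^n\big(1-(j+1)^{-11/12}\big)\int_{I_k}x_1\,dt .$$
These integrals are unaffected by the position of the zero. The product tends to $0$, so $\operatorname{dist}(x_n,V)\to0$ and
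$$\liminf_{n\to\infty}\|x_n-z\|\ge\operatorname{dist}(z,V)>1-\varepsilon .$$

**Remark 4.3.** Theorem 3.5 uses all earlier directions and computes its coefficients with the help of $J$. We make no claim about the one-step recursion (1.3) itself for continuous mappings or on $\ell_q$.
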